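# PAC Portfolio Bandits with Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification of the best *portfolio*, that is, convex combination, of $K$ bandit arms under a quantile (value-at-risk) constraint. This problem was raised by (David *et al.* 2018). Choosing a single arm to accuracy $\epsilon$ takes about $K/\epsilon^2$ samples, and we show that portfolios obey different laws. For independent arms, the minimax sample complexity is $\widetilde\Theta(K^2/\epsilon^2)$ in general, and $\widetilde\Theta(\min\{K^2/\epsilon^2,\,K/\epsilon^3\})$ when one arm is risk-free. Our bounds match, up to logarithmic factors, in the number of arms, the risk level and each of the two accuracy parameters. The algorithm pulls only single arms, while the lower bounds hold even for learners that pull whole portfolios. For many dependent arms, the sample complexity is $K^{\widetilde\Theta(1/\epsilon)}$ when one arm is risk-free. Without such an arm, no PAC algorithm exists.

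## 1 Introduction

In *fixed-confidence pure exploration*, or *PAC bandits*, a learner samples from $K$ unknown distributions until it can recommend a nearly optimal decision with high probability. If the decision is a single arm and only its mean matters, then $\Theta(K\epsilon^{-2}\ln(1/\delta))$ samples are necessary and sufficient (Mannor and Tsitsiklis 2004; Even-Dar *et al.* 2006). (David *et al.* 2018) added the requirement that a quantile of the recommended arm exceed a threshold, and obtained bounds of the same form. Later work treats variance constraints (Hou *et al.* 2022) and tail-risk objectives (Agrawal *et al.* 2021).

A risk-averse decision maker, however, normally diversifies (Markowitz 1952). For this reason (David *et al.* 2018) conclude by proposing convex combinations of arms. One reading of this proposal is a *lottery*, which plays one arm chosen at random. The constraint is then linear, and the problem has been studied as mixed arm identification (Carlsson *et al.* 2024; Tang *et al.* 2024). We study the reading that corresponds to the Markowitz model: a *portfolio* earns the weighted average of the rewards. Its feasible set is not convex, and it depends on the entire distributions of the arms. (Du *et al.* 2021) bound the regret of portfolios under a mean-covariance objective, which depends on two moments only. (Daskalakis *et al.* 2014) optimize a threshold probability over portfolios of Bernoulli variables whose distributions are known.

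The closest sample bounds come from uniform convergence. For independent arms, the VC bound (Vapnik and Chervonenkis 1971) and the bound for monotone problems on product distributions (Guo *et al.* 2021) both give $\widetilde O(K^2/\epsilon^2)$ pulls; see also (Holzman *et al.* 2026). A risk-free arm creates a margin, and margin bounds (Schapire *et al.* 1998; Lauer 2023) then give $\widetilde O(K/\epsilon^4)$ pulls. We know of no earlier lower bound for this problem beyond the single-arm one.

For a fixed risk level and confidence, accuracy $\epsilon$, and $K\ge\epsilon^{-2}$, our results are as follows.

| | with a risk-free arm | in general |
|---|---|---|
| independent arms | $\widetilde\Theta(K/\epsilon^3)$ | $\widetilde\Theta(K^2/\epsilon^2)$ |
| dependent arms | $K^{\widetilde\Theta(1/\epsilon)}$ | not learnable |

In more detail, our contributions are:

1) For independent arms, we prove a lower bound of order
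$$\frac{K}{\epsilon_\mu^2}+\frac{(1-\alpha)KM}{\epsilon_\rho^2}\tag{1}$$
up to logarithmic factors (Section 3.1). Here $\alpha$ is the risk level, and $\epsilon_\mu$ and $\epsilon_\rho$ are the accuracies in mean and in probability. The factor $M$ is $\min\{K,1/\epsilon_\mu\}$ with a risk-free arm, and $K$ otherwise. The two accuracies therefore *multiply*, whereas for single arms their costs add.

2) We give an algorithm that attains (1) up to logarithmic factors (Section 4.1). With a risk-free arm, its average number of samples per arm is bounded independently of $K$, without even a $\ln K$ factor.

3) For dependent arms, we prove an exponential lower bound and an impossibility result (Section 3.2), and an upper bound whose exponent matches up to a logarithm (Section 4.2).

## 2 Problem Formulation

An instance is the distribution of a reward vector $X=(X_1,\dots,X_K)\in[-1,1]^K$. A portfolio is a vector $w$ in the probability simplex $\mathcal W$.

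**Definition 1.** *The mean of a portfolio and its shortfall probability at $t$ are*
$$\mu(w)\triangleq\mathbb E[w\cdot X],\qquad R_t(w)\triangleq\mathbb P(w\cdot X<t).$$

Fix a threshold $\beta$ and a level $\alpha$, and let $p\triangleq1-\alpha$. A portfolio is *feasible* if $R_\beta(w)\le p$. We consider instances that have a feasible portfolio. The feasible set is closed, and we write $\mu^*$ for the largest mean on it. A portfolio is *acceptable* if
$$R_\beta(w)\le p+\epsilon_\rho\qquad\text{and}\qquad\mu(w)\ge\mu^*-\epsilon_\mu .$$
The quantile condition $\rho(\alpha)\ge\beta$ of (David *et al.* 2018) implies $R_\beta\le p$ and is implied by $R_\beta<p$. Our proofs give strict inequalities where this matters, so the results hold under either convention.

In each round the learner chooses a portfolio $w$ and observes only $w\cdot X$, for a fresh copy of $X$. Pulling a single arm is a special case. A learner is *$(\epsilon_\mu,\epsilon_\rho,\delta)$-correct* on a class of instances if, on each of them, it stops and returns an acceptable portfolio with probability at least $1-\delta$. The *sample complexity* $T^*$ of the class is the infimum, over correct learners, of the worst-case expected number of rounds.

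An instance is *independent* if the $X_k$ are independent. It is *safe* if some arm satisfies $X_k\ge\beta+\Delta$ almost surely, as a risk-free asset with return above the threshold does. The constant $\Delta\in(0,1/4]$ is fixed and known, but the identity of this arm need not be known. We set
$$M\triangleq\min\{K,1/\epsilon_\mu\}\ \text{ if the class is restricted to safe instances},\qquad M\triangleq K\ \text{ otherwise}.$$

Throughout, $0<\epsilon_\rho\le p\le1/8$ and $0<\epsilon_\mu,\delta\le1/8$. The letters $c,C$ denote positive constants that depend at most on $\Delta$ and may change between occurrences.

## 3 Lower Bounds

In this section $\beta=0$. If a correct learner uses at most $T_0$ rounds in expectation, we halt it after $8T_0$ rounds. By Markov's inequality, it still returns an acceptable portfolio with probability at least $3/4$. We always work with this halted learner.

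We use the following consequence of $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$:
$$dQ/dP=1+Z\ \text{ and }\ Z\ge-1/2\quad\Longrightarrow\quad \mathrm{kl}(P,Q)\le\mathbb E_P[Z^2].\tag{2}$$

### 3.1 Lower Bound for Independent Arms

**Theorem 2.** *There is $c>0$ such that the following holds, both for independent instances and for safe independent instances. If $\epsilon_\mu\le c$, $\epsilon_\rho\le cp$ and $K\ge1/c$, then $T^*\ge cK/\epsilon_\mu^2$. If also $M\ge L^4$, where $L\triangleq8\lceil2\ln(p/\epsilon_\rho)\rceil$, then*
$$T^*\ge\frac{c}{L^8\ln^2(M/p)}\cdot\frac{pKM}{\epsilon_\rho^2}.\tag{3}$$

*Proof.* Both bounds reduce to one recovery problem. Fix $q,\sigma,\eta\in(0,1/2]$ and a hidden set $S\subseteq[N]$ of *good* indices. Let
$$D_k=B_k(2+U_k)+\sigma U_k',\qquad k\in[N],\tag{4}$$
where all variables are independent, $U_k$ and $U'_k$ are uniform on $[-1,1]$, and $B_k$ is Bernoulli with mean $q_k$. We take $q_k=q(1-\eta)$ for $k\in S$, and $q_k=q$ otherwise. Put $\Lambda=\ln^2\frac1{q\sigma}$. The next lemma is proved at the end of this subsection.

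**Lemma 3.** *Let $1\le s\le N/4$ be an integer. A procedure makes $T$ adaptive observations $w\cdot D$, with $w\ge0$ and a fresh $D$ each time, and outputs $a\in[0,1]^N$ with $\sum_ka_k\le N/64$. Suppose that, whenever $|S|\ge s$, we have $\sum_{k\in S}a_k\ge s/2$ with probability at least $3/4$. Then $T\ge cN/(q\eta^2\Lambda)$.*

For the first bound, take $N=K$, $q=\sigma=1/2$, $\eta=16\epsilon_\mu$ and $X_k=3/4-D_k/8$. All rewards exceed $1/4$, and good arms have mean $2\epsilon_\mu$ above the others. If $S\ne\emptyset$, an acceptable portfolio therefore puts weight at least $1/2$ on $S$. Lemma 3, with $s=1$ and $a$ the returned portfolio, gives the claim.

We turn to (3). In our instance, a profitable arm must be hedged with about $s$ other arms, each of which carries a small risk of its own. The optimal number of hedges is a stationary point of this trade-off. Consequently, giving up $\epsilon_\mu$ in mean cannot compensate for a poor choice of hedges.

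**The instance.** Let $\zeta=\epsilon_\rho/p$, so that $e^{-L/8}\le\zeta^2$. Set
$$N=K-2,\quad s=\lfloor M/L^4\rfloor,\quad u=\frac1{sL^4},\quad\sigma=\frac1{16sL^3},\quad h=\frac1{32sL^3},\quad\eta=120L^4\zeta .$$
By taking $c$ small, we ensure that $\eta\le1/2$ and that $L$ exceeds any required absolute constant.

For $\ell\in[p,5p/2]$, define $q$ by $-\ln(1-q)=\ell u/(e^{su}-\ell)$. Then $\ell u/2\le q\le2\ell u\le u$. Let
$$\varphi(n)=(1-q)^n(1-\ell e^{-nu}),\qquad\omega=\frac{1-q+\eta q}{1-q},\qquad\Psi(n,j)=1-\omega^j\varphi(n).$$
The derivative of $\ln\varphi$ is $\ln(1-q)+\ell u/(e^{nu}-\ell)$, which is decreasing and vanishes at $s$. Hence
$$\varphi(n)\le\varphi(s)\quad\text{for all }n\ge0.\tag{5}$$
Moreover, $\ell(1-L^{-4})\le\Psi(s,s)\le\ell+sq\le\ell(1+2L^{-4})$. By continuity, we can fix $\ell$ so that
$$\Psi(s,s)=2p-4\epsilon_\rho.\tag{6}$$

Let $b=1/4$ for the safe class and $b=-h/2$ otherwise. The arms are independent and of three kinds.

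- The *cash* arm equals $b$.
- The *stock* $X_\star$ equals $1$, $-b+h$ or $-b-h$, with probabilities $1/2$, $(1-\ell)/2$ and $\ell/2$. We call these its high, middle and low states.
- The *hedges* are $X_k=b+2shZ_k$ for $k\in[N]$, where $Z_k=A_k-G_k/L-L^3D_k$. Here $A_k$ and $G_k$ are further independent Bernoulli variables, with means $1-e^{-u}$ and $4\ell u$.

Hedge $k$ *pays* if $A_k=1$, *dips* if $G_k=1$, and *crashes* if $B_k=1$. Since $|Z_k|\le4L^3$, we have $|X_k-b|\le1/4$.

Given a portfolio $w$, let $x$ be its weight on the stock, and put $v_k=2sw_k$ and $W=\sum_{k\le N}v_kZ_k$. Its return is
$$h(o+W)\ \text{ in the low state},\qquad h(o+2x+W)\ \text{ in the middle state},$$
where $o=(1-2x)b/h-x$. Since $\sum_kv_k\le2s$, the terms $\sigma U'_k$ contribute at most $1/8$ to $W$ in absolute value. In the four steps below we assume $|S|\ge s$.

**Step 1) A feasible portfolio.** Let $w^\circ$ have $x=1/2$, and $v_k=1$ on $s$ good hedges. Then $o=-1/2$, and the return is positive in the high state.

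If none of these hedges crashes and at most $L/8$ of them dip, then $W$ is at least the number that pay, minus $1/4$. In that case a shortfall requires the low state and no payment. Given that the state is not high, the probability of a crash, or of the low state with no payment, is $\Psi(s,s)$. Thus
$$2R_0(w^\circ)\le\Psi(s,s)+(4\ell su)^{1+L/8}\le\Psi(s,s)+\ell\zeta<2p .$$

**Step 2) Every acceptable portfolio has $o\le-1/4$.** If $b=-h/2$, then $o=-1/2$ for every portfolio. Suppose that $b=1/4$. We have
$$\mu(w)=b+x(\mathbb EX_\star-b)+h\,\mathbb EW,\qquad \mathbb EX_\star-b\ge\tfrac18,\qquad|\mathbb EW|\le2s\cdot3L^3u=\tfrac6L.$$
Also, $\epsilon_\mu\le1/M\le32h/L$. Comparing $w$ with $w^\circ$ gives
$$\tfrac12-x\le8(\epsilon_\mu+12h/L)\le h/4.$$
Hence $ho=(\frac12-x)(\frac12+h)-\frac h2\le-\frac h4$.

An acceptable portfolio therefore has a shortfall if $W<1/4$ in the low state, or if $W\le-2$ in the middle state.

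**Step 3) The risk of an acceptable portfolio.** Call a hedge *light* if $v_k<1/L$, *medium* if $1/L\le v_k\le3L$, and *large* if $v_k>3L$. Medium and large hedges are *heavy*. Suppose there are $n$ heavy hedges, of which $j$ are good and $n'$ are large. Then $n\le2sL$, so $nu\le2/L^3$.

Condition on the state not being high. Let $\mathcal E_0$ be the event that no large hedge pays and $\sum_{\text{light}}v_kA_k<1/8$. We have
$$\mathbb E\exp\Big(L\sum_{\text{light}}v_kA_k\Big)\le\exp\Big(2uL\sum_kv_k\Big)\le e.$$
Since $e^{1-L/8}\le\zeta$, Markov's inequality gives $\mathbb P(\mathcal E_0)\ge(1-\zeta)e^{-n'u}$.

The following events are disjoint, and each is independent of $\mathcal E_0$.

- $\mathcal E_1$: a heavy hedge crashes, and fewer than $L/8$ medium hedges pay. On $\mathcal E_0\cap\mathcal E_1$, we have $W<\frac14+\frac38L^2-L^2\le-2$.
- $\mathcal E_2$: no heavy hedge crashes, no medium hedge pays, and the state is low. On $\mathcal E_0\cap\mathcal E_2$, we have $W<\frac14$.
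- $\mathcal E_3$: no heavy hedge crashes, no medium hedge pays, the state is middle, and a large hedge dips. On $\mathcal E_0\cap\mathcal E_3$, we have $W<\frac14-3$.

Each of them causes a shortfall on $\mathcal E_0$.

Let $Q\le nq$ be the probability that a heavy hedge crashes. Then $\Psi(n,j)=Q+(1-Q)\ell e^{-nu}\le1.1\ell$. At least $L/8$ medium hedges pay with probability at most $(nu)^{L/8}\le\zeta$. Consequently,
$$\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)\ge(1-\zeta)\Psi(n,j),$$
$$\mathbb P(\mathcal E_3)\ge(1-nq)e^{-nu}(1-\ell)(1-e^{-4\ell n'u})\ge2\ell n'u\ge(e^{n'u}-1)\Psi(n,j).$$
Adding these bounds and multiplying by $\mathbb P(\mathcal E_0)$ yields
$$2R_0(w)\ge(1-\zeta)^2\Psi(n,j)\ge\Psi(n,j)-6\epsilon_\rho.\tag{7}$$

**Step 4) Many heavy hedges are good.** Suppose that $j\le s/2$. Using (5), together with $\varphi(s)\ge1/2$, $\ln\omega\ge\eta q$ and $sq\ge p/(2L^4)$, we get
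$$\Psi(n,j)-\Psi(s,s)\ge(\omega^s-\omega^{s/2})\varphi(s)\ge s\eta q/4\ge15\epsilon_\rho .$$
By (6) and (7), $2R_0(w)\ge2p+5\epsilon_\rho$, which contradicts acceptability. Hence $j>s/2$.

Finally, a pull of any portfolio can be simulated from one observation $\sum_{k\le N}w_kD_k$, because all the other variables have known laws. Let $a$ be the indicator vector of the heavy hedges in the output. We always have $\sum_ka_k\le2sL\le N/64$, so Lemma 3 applies. Substituting
$$q\eta^2\le \frac{CL^4\epsilon_\rho^2}{ps},\qquad s\ge \frac{M}{2L^4},\qquad \frac1{q\sigma}\le\frac{32M^2}p$$
proves (3). □

To prove Lemma 3, we show that no choice of weights reveals much more about $B$ than a single coordinate of $D$ does. Summing the information in one observation over many hypotheses is a standard approach to inference under information constraints (Acharya *et al.* 2020).

**Lemma 4.** *For every $S$ and every $w\ge0$, the observation $Y=w\cdot D$ satisfies $\sum_k\mathrm{Var}(\mathbb E[B_k\mid Y])\le Cq\Lambda$.*

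*Proof.* We may assume that $w\ne0$ and $w_1\ge w_2\ge\cdots$. Put $\bar B_k=B_k-q_k$. Given $B$, the density $f(y\mid B)$ of $Y$ is log-concave and symmetric about $2w\cdot B$. Its variance is
$$\tau^2=\tfrac13\Big(\sigma^2\|w\|_2^2+\sum_kw_k^2B_k\Big),$$
so $\tau$ lies between $\tau_0=\sigma\|w\|_2/2$ and $\tau_1=\|w\|_2$.

A log-concave density with variance $\tau^2$ is at most $1/\tau$ (Lovász and Vempala 2007, Lemma 5.5). By symmetry and unimodality, its value at distance $z$ from the center is also at most $3\tau^2/(2z^3)$. It is therefore at most $6\tau/(\tau+z)^2$. For any fixed $y_0$, the triangle inequality now gives $f(y\mid B)\le6\,\Xi\,\psi(y)$, where
$$\Xi=\Big(1+\frac{|2w\cdot B-y_0|}\tau\Big)^2,\qquad\psi(y)=\min\Big\{\frac1{\tau_0},\frac1{|y-y_0|},\frac{\tau_1}{(y-y_0)^2}\Big\}.$$
Note that $\int\psi=4+2\ln(2/\sigma)$.

Let $f$ be the density of $Y$. By Jensen's inequality,
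$$f(y)\,\big\|\mathbb E[\bar B\mid Y=y]\big\|_2^2\le\sup_{\|a\|_2=1}\mathbb E\big[(a\cdot\bar B)^2f(y\mid B)\big]\le6\psi(y)\sup_{\|a\|_2=1}\mathbb E\big[(a\cdot\bar B)^2\,\Xi\big].$$
The left side integrates to the sum in the lemma. It thus suffices to choose $y_0$ so that the last supremum is at most $Cq\lambda$, where $\lambda=200\ln\frac1{q\sigma}$.

Let $n_0=\lceil\lambda/q\rceil$, and put
$$y_0=2\sum_{k>n_0}w_kq_k,\qquad J=\sum_{k\le n_0}B_k,\qquad\Gamma=\sum_{k>n_0}w_k\bar B_k,$$
with all sums restricted to $[N]$. By Cauchy–Schwarz, $(\sum_{k\le n_0}w_kB_k)^2\le3J\tau^2$. Hence $\Xi\le C(1+J+\Gamma^2/\tau^2)$.

We claim that the event $\mathcal E=\{J\le4\lambda,\ \Gamma^2\le12\lambda\tau^2\}$ fails with probability at most $4e^{-\lambda/16}\le4(q\sigma)^{12}$. The Chernoff bound gives $\mathbb P(J>4\lambda)\le e^{-2\lambda/3}$. If $\Gamma$ is not identically zero, let
$$V=q\sum_k\min\{w_k,w_{n_0}\}^2\ge\lambda w_{n_0}^2>0.$$
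Bernstein's inequality gives $\mathbb P(\Gamma^2>\lambda V)\le2e^{-3\lambda/8}$. The sum $\sum_k\min\{w_k,w_{n_0}\}^2B_k$ has mean at least $V/2$ and is at most $3\tau^2$. The Chernoff bound therefore gives $\mathbb P(3\tau^2<V/4)\le e^{-\lambda/16}$. This proves the claim.

Since $\mathbb E(a\cdot\bar B)^2\le q$, the event $\mathcal E$ contributes at most $Cq\lambda$. By Hoeffding's inequality, $a\cdot\bar B$ and $\Gamma/\|w\|_2$ have eighth moments at most $C$. Hölder's inequality with exponents $(4,4,2)$ then bounds the contribution of $\mathcal E^c$ by $C(n_0+\sigma^{-2})(q\sigma)^6\le Cq\lambda$. □

*Proof of Lemma 3.* Put each index in $S$ independently with probability $2s/N\le1/2$. By Chebyshev's inequality, $\mathbb P(|S|\ge s)\ge1/2$, and so $\mathbb E\sum_{k\in S}a_k\ge3s/16$. It follows that
$$\sum_k\mathbb E[a_k\mid k\in S]\ge\frac{3N}{32},\qquad\sum_k\mathbb E[a_k\mid k\notin S]\le2\,\mathbb E\sum_ka_k\le\frac N{32}.$$

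Let $\mathbb P_S$ be the law of the history given $S$, and let $\kappa_k=\mathbb E[\mathrm{kl}(\mathbb P_S,\mathbb P_{S\cup\{k\}})\mid k\notin S]$. Pinsker's and Jensen's inequalities give $\sum_k\sqrt{\kappa_k/2}\ge N/16$. Hence $\sum_k\kappa_k\ge N/128$.

Adding $k$ to $S$ multiplies the density of an observation $Y$ by $1-\eta\,\mathbb E_S[\bar B_k\mid Y]/(1-q)$, which is at least $1/2$. By (2), the chain rule and Lemma 4,
$$\sum_k\kappa_k\le2\,\mathbb E\sum_{k\notin S}\mathrm{kl}(\mathbb P_S,\mathbb P_{S\cup\{k\}})\le CT\eta^2q\Lambda .$$
Comparing the two bounds proves the lemma. □

### 3.2 Lower Bound for Dependent Arms

We now allow any joint distribution. The first construction hides a parity constraint among the arms, as in statistical query lower bounds (Blum *et al.* 1994).

**Theorem 5.** *(a) For the class of safe instances, and every odd $s$ with $3\le s\le\min\{K-2,\ \frac1{128\epsilon_\mu},\ \frac{p^2}{9\epsilon_\rho^2}\}$,*
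$$T^*\ge\frac1{32Ks}\binom{K-2}s.$$
*(b) For the class of all instances with $K\ge2$ arms, no learner is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct.*

*Proof.* (a) Let $N=K-2$, $\sigma=\frac1{4s}$, $h=\frac1{16s}$ and $\ell=2p/(1-\frac1{3\sqrt s})\le\frac38$. The cash arm equals $1/4$. An independent stock $X_\star$ equals $-1/4-h$ with probability $\ell$ (the low state), and $1$ otherwise. The other arms are
$$X_k=\tfrac14+\tfrac18(B_k+\sigma U_k),\qquad k\in[N],$$
where $B\in\{\pm1\}^N$ and the $U_k$ are independent uniform variables on $[-1,1]$.

Under hypothesis $H_0$, the vector $B$ is uniform. For $|S|=s$, let $\chi_S=(-1)^{(s-1)/2}\prod_{k\in S}B_k$. Under $H_S$, the law of $B$ has density $1+\chi_S/2$ with respect to the uniform law.

Consider a portfolio with stock weight $x$. Under every hypothesis its mean is $\frac14+x(\mathbb EX_\star-\frac14)$, and $\mathbb EX_\star-\frac14\ge\frac14$. Its return in the low state is $o+Y/8$, where
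$$o=(\tfrac12-x)(\tfrac12+h)-\tfrac h2,\qquad Y=\sum_{k\le N}w_k(B_k+\sigma U_k).$$

Under $H_0$, $Y$ is symmetric. Thus $o<0$ implies $R_0(w)\ge\ell/2>p+\frac p{3\sqrt s}\ge p+\epsilon_\rho$, and every acceptable portfolio has $o\ge0$.

Under $H_S$, put weight $1/2$ on the stock and $1/(2s)$ on each arm of $S$. This portfolio has a shortfall only if the state is low and $\sum_SB_k<0$. Averaging over one coordinate first gives
$$\mathbb E_0\Big[\chi_S\,\mathrm{sign}\Big(\sum_SB_k\Big)\Big]=2^{-(s-1)}\binom{s-1}{(s-1)/2}\ge\frac1{\sqrt{2s}}.$$
The shortfall probability is therefore at most $\ell(\frac12-\frac1{4\sqrt{2s}})<p$. It follows that every acceptable portfolio has $\frac12-x\le4\epsilon_\mu\le\frac h2$, and hence $o<0$.

The output thus has $o<0$ with probability at most $1/4$ under $H_0$, and at least $3/4$ under $H_S$. By Pinsker's inequality, $\mathrm{kl}(\mathbb P_0,\mathbb P_S)\ge1/2$ for every $S$.

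We next bound the information in one pull. We may let the learner observe $Y$, and we may assume that $w_{\max}=\max_{k\le N}w_k>0$. Then $|Y|\le2Nw_{\max}$, and the conditional density satisfies $f(y\mid B)\le1/(2\sigma w_{\max})$. Let $f$ be the density of $Y$ under $H_0$. The $\chi_S$ are orthonormal, so Bessel's inequality gives
$$\sum_S\mathbb E_0\big[\mathbb E_0[\chi_S\mid Y]^2\big]=\int\frac{\sum_S\big(\mathbb E_0[\chi_Sf(y\mid B)]\big)^2}{f(y)}\,dy\le\int\frac{\mathbb E_0[f(y\mid B)^2]}{f(y)}\,dy\le\frac{2N}\sigma=8Ns .$$
By (2) and the chain rule, $8T_0$ rounds give $\sum_S\mathrm{kl}(\mathbb P_0,\mathbb P_S)\le8T_0\cdot2Ns$. The left side is at least $\frac12\binom Ns$, which proves (a).

(b) Let $U$ be uniform on $[-1,1]$, and set $X_1=(1-a)U$ and $X_2=\dots=X_K=-aU$. The return is $(w_1-a)U$, so a portfolio is acceptable exactly when $w_1=a$.

Draw $a$ uniformly from $[0,1]$. If the posterior of $a$ has a density, then almost surely the next pull has $w_1\ne a$. The observation then has a density given $a$, so the new posterior again has a density. By induction, the probability of returning $w_1=a$ in any finite round is zero. □

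## 4 Algorithms

### 4.1 Algorithm for Independent Arms

Algorithm 1 repeatedly finds the best portfolio under the product of the arms' empirical distributions, and takes more samples from the arms that this portfolio uses. We write $\hat\mu$ and $\hat R$ for the quantities of Definition 1 under this product. The algorithm returns its choice in a random round, a device familiar from (Bubeck *et al.* 2011). Here it removes the need for a union bound over the arms.

The rate has a simple explanation. A safe arm converts a loss of $\epsilon_\mu$ in mean into a margin $\gamma$ of order $\epsilon_\mu$ at the threshold. This margin absorbs the estimation errors of all arms with weight much smaller than $\gamma$. Only about $1/\gamma$ arms remain, and by independence their errors add in squares.

Let $\xi=\epsilon_\rho/(9\sqrt p)$. For safe instances, set
$$\gamma=\frac{\Delta\epsilon_\mu}{24},\qquad m=\Big\lceil\frac2{\gamma^2}\ln\frac4{\xi^2}\Big\rceil,\qquad s=\Big\lceil\frac8\gamma\ln\frac2\xi\Big\rceil,\qquad r_0=\frac\gamma8,$$
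and let $\mathcal V$ be the set of portfolios whose weights are multiples of $1/m$. Otherwise, set $\gamma=0$, $m=s=K$, $r_0=\epsilon_\mu/8$ and $\mathcal V=\mathcal W$.

In both cases, let $\bar m=\min\{m,K\}$, and let $r$ be the largest number in $(0,r_0]$ such that
$$r^2\big(16+\ln(1/r)\big)\min\{s,K\}\le\xi^2/4 .$$
The batch size is $n=\lceil4r^{-2}\ln(28\bar m/(r\delta))\rceil$.

---

**Algorithm 1** Greedy-Portfolio

**Input:** $\alpha,\beta,\epsilon_\mu,\epsilon_\rho,\delta$, and $\Delta$ for safe instances

1. Pull each arm $n$ times.
2. Set $J=\lceil K/\bar m\rceil$, and draw $t^\dagger$ uniformly from $\{1,\dots,J\}$.
3. **For** $t=1,\dots,J$:
   - Choose $w_t\in\mathcal V$ to maximize $\hat\mu(w)$ subject to $\hat R_{\beta+\gamma}(w)\le(\sqrt p+2\xi)^2$. If no portfolio qualifies, let $w_t$ be arm 1.
   - If $t=t^\dagger$, **return** $w_t$.
   - Pull each arm in the support of $w_t$ another $n$ times, and update its empirical distribution.

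---

**Theorem 6.** *On independent instances, and on safe independent instances, Algorithm 1 with the corresponding parameters is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct. Its number of pulls is always at most*
$$C\Big(\frac K{\epsilon_\mu^2}+\frac{pKM}{\epsilon_\rho^2}\Big)\ln^3\frac M{\epsilon_\mu\epsilon_\rho\delta}.$$

*Proof.* Each $w_t$ uses at most $\bar m$ arms, so there are at most $2Kn$ pulls. With $\bar s=\min\{s,K\}\le CM\ln(1/\xi)$, we have $r^{-2}\le C\big(\epsilon_\mu^{-2}+\bar s\xi^{-2}\ln(\bar s/\xi)\big)$. This gives the stated bound. We prove correctness in three steps.

**Step 1) A sparse comparator.** We claim that some $w^\circ\in\mathcal V$ satisfies
$$R_{\beta+2\gamma}(w^\circ)\le p+\xi^2,\qquad\mu(w^\circ)\ge\mu^*-\epsilon_\mu/2.\tag{8}$$
If $\gamma=0$, an optimal portfolio will do. In the safe case, move a fraction $\epsilon_\mu/8$ of an optimal portfolio into the safe arm. The resulting portfolio $w'$ satisfies
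$$R_{\beta+3\gamma}(w')\le p,\qquad\mu(w')\ge\mu^*-\epsilon_\mu/4.\tag{9}$$

We sparsify $w'$ by Maurey's sampling argument, as in (Schapire *et al.* 1998). Let $w^\circ$ be the empirical distribution of $m$ independent arm indices drawn from $w'$. For each $x\in[-1,1]^K$, Hoeffding's inequality gives
$$\mathbb P(w^\circ\cdot x<w'\cdot x-\gamma)\le e^{-m\gamma^2/2}\le\xi^2/4.$$
By Markov's inequality, $\mathbb P_X(w^\circ\cdot X<w'\cdot X-\gamma)\le\xi^2$ holds with probability at least $3/4$. So does $\mu(w^\circ)\ge\mu(w')-\gamma$, by taking $x=\mathbb EX$. Any realization with both properties satisfies (8), and we fix one.

**Step 2) The relevant arms are accurate.** Call two distribution functions $F,F'$ *$r$-close* if
$$\sup_x\big|\arcsin\sqrt{F(x)}-\arcsin\sqrt{F'(x)}\big|\le r.$$
Give each arm an infinite sequence of samples in advance. Call the pair $(k,j)$ *bad* if the empirical distribution of the first $jn$ samples of arm $k$ is not $r$-close to its true distribution. Put $\delta'=\delta/(4\bar m)$. By Lemma 8 below, $(k,j)$ is bad with probability at most $(\delta')^j$. Each arm therefore has at most $2\delta'$ bad pairs in expectation.

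In particular, with probability at least $1-\delta/2$, no arm in the support of $w^\circ$ has a bad pair.

Now imagine running all $J$ rounds. Call a round *bad* if $w_t$ uses an arm whose current pair is bad. That arm then receives another batch, so distinct bad rounds correspond to distinct bad pairs. Since $t^\dagger$ is independent of the samples, round $t^\dagger$ is bad with probability at most $2\delta'K/J\le\delta/2$.

Hence, with probability at least $1-\delta$, all arms used by $w^\circ$ or by the output $\hat w$ have $r$-close estimates in round $t^\dagger$. We work on this event.

**Step 3) The output is acceptable.** We apply Lemma 7 below, using part (i) if $\gamma=0$ and part (ii) otherwise. By the choice of $r$ and $s$, its error terms total at most $\xi$. From (8),
$$\sqrt{\hat R_{\beta+\gamma}(w^\circ)}\le\sqrt{R_{\beta+2\gamma}(w^\circ)}+\xi\le\sqrt p+2\xi.$$
So $w^\circ$ qualifies in round $t^\dagger$, and $\mu(\hat w)\ge\mu(w^\circ)-4r\ge\mu^*-\epsilon_\mu$. Similarly,
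$$\sqrt{R_\beta(\hat w)}\le\sqrt{\hat R_{\beta+\gamma}(\hat w)}+\xi\le\sqrt p+3\xi.$$
Since $(\sqrt p+3\xi)^2\le p+7\epsilon_\rho/9$, the output is acceptable. □

The next lemma is the only place where independence is used. Comparing an empirical distribution with a dominating shift of the true one is an idea of (Guo *et al.* 2019; 2021), and part (i) is a version of their estimate. Part (ii) removes the dimension. It separates large from small weights, as is common in the analysis of halfspaces (Daskalakis *et al.* 2014).

**Lemma 7.** *Let $X$ and $X'$ be independent instances, and use primes for the quantities of $X'$. Suppose that $X_k$ and $X'_k$ are $r$-close for every $k$ in the support of $w$, where $r\le1/2$. Put $\kappa=r\sqrt{16+\ln(1/r)}$. Then $|\mu(w)-\mu'(w)|\le2r$, and for every $t$:*

*(i) $\sqrt{R_t(w)}\le\sqrt{R'_t(w)}+\kappa\sqrt K$;*

*(ii) $\sqrt{R_{t-\gamma}(w)}\le\sqrt{R'_t(w)}+\kappa\sqrt{\min\{s,K\}}+e^{-s\gamma/8}$ for all $s\ge1$ and $\gamma\ge8r$.*

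*Proof.* Discard the arms of weight zero. Since $\sin^2$ is 1-Lipschitz, $|F_k-F'_k|\le r$. Under the quantile coupling, $\mathbb E|X_k-X'_k|=\int|F_k-F'_k|\le2r$. This proves the claim about means.

Let the $\Theta_k$ be independent with density $\sin2\theta$ on $[0,\pi/2]$, so that $\sin^2\Theta_k$ is uniform. Define $g_k(\theta)=F_k^{-1}(\sin^2\theta)$ for $0<\theta<\pi/2$, and $g_k(\theta)=1$ for $\theta\ge\pi/2$. Then $g_k(\Theta_k)$ has the law of $X_k$. For $x<1$,
$$\mathbb P\big(g_k(\Theta_k+r)\le x\big)=\mathbb P\big(\Theta_k\le\arcsin\sqrt{F_k(x)}-r\big)\le F'_k(x).$$
Thus $g_k(\Theta_k+r)$ stochastically dominates $X'_k$.

Let $\phi(\theta)=\sqrt{\sin2\theta}$ on $[0,\pi/2]$, and $\phi=0$ elsewhere. The squared Hellinger distance between $\Theta_k$ and $\Theta_k+r$ is $\int(\phi(\theta+r)-\phi(\theta))^2d\theta$. The integrand is at most $4r$ on $[-r,r]$ and on $[\pi/2-2r,\pi/2]$, so these intervals contribute at most $16r^2$. By Cauchy–Schwarz, the rest contributes at most
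$$r^2\int_r^{\pi/2-r}\phi'(\theta)^2\,d\theta\le r^2\int_r^{\pi/2-r}\frac{d\theta}{\sin2\theta}=r^2\ln\cot r\le r^2\ln\frac1r.$$
The squared distance is therefore at most $\kappa^2$.

Squared Hellinger distance is subadditive over products. Also, the Hellinger distance between $P$ and $Q$ bounds $|\sqrt{P(A)}-\sqrt{Q(A)}|$ for every event $A$. Combining these facts with the domination, we obtain, for every set of arms $I$ and every variable $V$ independent of those arms,
$$\sqrt{\mathbb P\Big(\sum_Iw_kX_k+V<t\Big)}\le\sqrt{\mathbb P\Big(\sum_Iw_kX'_k+V<t\Big)}+\kappa\sqrt{|I|}.\tag{10}$$
Taking all the arms and $V=0$ proves (i).

For (ii), let $I=\{k:w_k>1/s\}$, so that $|I|\le\min\{s,K\}$. Outside $I$, use independent quantile couplings, and put $d_k=|X_k-X'_k|/2\in[0,1]$. We have $\mathbb Ed_k\le r$, and $e^z\le1+2z$ on $[0,1]$. Hence $\mathbb E\exp(s\sum_{k\notin I}w_kd_k)\le e^{2sr}$, and
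$$\mathbb P\Big(\sum_{k\notin I}w_k|X_k-X'_k|>\gamma\Big)\le e^{2sr-s\gamma/2}\le e^{-s\gamma/4}.$$
With $V=\sum_{k\notin I}w_kX'_k$, this gives $R_{t-\gamma}(w)\le\mathbb P(\sum_Iw_kX_k+V<t)+e^{-s\gamma/4}$. Take square roots and apply (10). □

**Lemma 8.** *The empirical distribution of $n$ independent samples fails to be $r$-close to the true distribution with probability at most $(7/r)e^{-nr^2/4}$.*

*Proof.* By the quantile transform, it suffices to treat the uniform distribution. For Bernoulli laws, Jensen's inequality gives
$$\mathrm{kl}(\sin^2\theta',\sin^2\theta)\ge-2\ln\cos(\theta'-\theta)\ge(\theta'-\theta)^2.$$
By the Chernoff bound, the deviation at $x=\sin^2\theta$ exceeds $r/2$ with probability at most $2e^{-nr^2/4}$. Take a union bound over the at most $\pi/r$ multiples $\theta$ of $r/2$ in $(0,\pi/2)$. The deviation is zero at both endpoints, so monotonicity bounds it by $r$ everywhere. □

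### 4.2 Algorithm for Dependent Arms

For dependent arms, it is enough to pull portfolios that contain few arms.

**Theorem 9.** *For the class of safe instances, with $d=\lceil C\epsilon_\mu^{-1}\ln(1/\epsilon_\rho)\rceil$,*
$$T^*\le\big(C(1+K/d)\big)^{2d}\ln(1/\delta).$$

*Proof.* Let $\gamma=\Delta\epsilon_\mu/24$, and let $w'$ satisfy (9), which does not require independence.

We use the polynomial construction of (Diakonikolas *et al.* 2010). By Jackson's theorem, a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $C\lambda/j$ of a polynomial of degree $j$. So some polynomial of degree $O(1/\gamma)$ maps $[-1,1]$ into $[0,1]$, is at least $2/3$ for $y\le\beta$, and is at most $1/3$ for $y\ge\beta+3\gamma$.

Compose this polynomial with the map that sends $z$ to the probability that a majority of $O(\ln(1/\epsilon_\rho))$ coins of bias $z$ land heads. We obtain $P:[-1,1]\to[0,1]$, of degree at most $d$, with $P\ge1-\epsilon_\rho/4$ for $y\le\beta$ and $P\le\epsilon_\rho/4$ for $y\ge\beta+3\gamma$. The function $\Phi(w)=\mathbb E\,P(w\cdot X)$ then satisfies
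$$\Phi(w')\le p+\epsilon_\rho/4,\qquad R_\beta(w)\le\Phi(w)+\epsilon_\rho/4\quad\text{for all }w.\tag{11}$$
Expanding $P$ in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^d$.

There are at most $N_d=\binom{K+d}d\le(e(1+K/d))^d$ portfolios that are averages of at most $d$ arms, with repetition allowed. Pull each of them $\lceil2\iota^{-2}\ln(2dN_d/\delta)\rceil$ times. With probability at least $1-\delta$, this estimates the first $d$ moments of all their returns to within $\iota$. The polarization identity
$$X_{k_1}\cdots X_{k_j}=\frac1{j!}\sum_{\emptyset\ne I\subseteq[j]}(-1)^{j-|I|}\Big(\sum_{i\in I}X_{k_i}\Big)^j$$
then gives every mixed moment of order $j\le d$ to within $2^jj^j\iota/j!\le(2e)^j\iota$.

For every portfolio, $\mathbb E(w\cdot X)^j$ is a convex combination of these mixed moments. Since $\epsilon_\mu,\epsilon_\rho\ge e^{-d}$, a choice $\iota=C^{-d}$ yields estimates with $|\hat\Phi-\Phi|\le\epsilon_\rho/8$ and $|\hat\mu-\mu|\le\epsilon_\mu/4$ throughout $\mathcal W$.

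Return a maximizer of $\hat\mu$ subject to $\hat\Phi\le p+3\epsilon_\rho/8$. By (11), $w'$ satisfies this constraint. The output therefore has mean at least $\mu^*-3\epsilon_\mu/4$ and shortfall probability at most $p+3\epsilon_\rho/4$. Counting the pulls gives the stated bound. □

## 5 Discussion and Concluding Remarks

The extra cost in (1) comes from averaging the rewards, and it does not arise for lotteries. An optimal lottery solves a linear program over the simplex with one constraint, so two arms suffice. Step 2 of the proof of Theorem 6 then applies with $\bar m=2$, with Hoeffding's inequality for $\mathbb EX_k$ and $\mathbb P(X_k<\beta)$ in place of Lemma 8. It gives $O(K(\epsilon_\mu^{-2}+\epsilon_\rho^{-2})\ln(1/\delta))$ pulls. Taking $\bar m=1$ gives the same bound for the single-arm problem, which removes the $\ln K$ factor from the worst case of the bound in (David *et al.* 2018).

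Our results are worst-case bounds for bounded rewards, and we have not optimized the constants or the logarithmic factors. The lower bound (3) requires $M\ge L^4$, which excludes relative accuracies $\epsilon_\rho/p$ that are exponentially small in $M^{1/4}$. For dependent arms with $\epsilon_\mu=\epsilon_\rho=\epsilon$, the exponents in Theorems 5 and 9 differ by a factor of order $\ln(1/\epsilon)$.

Finally, we have counted samples and not computation. In the safe case, the maximization in Algorithm 1 can be done by enumerating at most $K^m$ portfolios, which is polynomial in $K$ only for fixed accuracy. Instance-dependent bounds remain open, as do bounds under intermediate forms of dependence such as factor models.

## References

J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66(12), 2020.

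S. Agrawal, W. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *Advances in Neural Information Processing Systems*, 2021.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Symposium on Theory of Computing*, 1994.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412(19), 2011.

E. Carlsson, D. Basu, F. Johansson, and D. Dubhashi. Pure exploration in bandits with linear constraints. In *Artificial Intelligence and Statistics*, 2024.

C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. In *Symposium on Discrete Algorithms*, 2014.

Y. David, B. Szörényi, M. Ghavamzadeh, S. Mannor, and N. Shimkin. PAC bandits with risk constraints. In *International Symposium on Artificial Intelligence and Mathematics*, 2018.

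I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39(8), 2010.

Y. Du, S. Wang, Z. Fang, and L. Huang. Continuous mean-covariance bandits. In *Advances in Neural Information Processing Systems*, 2021.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *Symposium on Theory of Computing*, 2019.

C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *Conference on Learning Theory*, 2021.

R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

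Y. Hou, V. Y. F. Tan, and Z. Zhong. Almost optimal variance-constrained best arm identification. arXiv:2201.10142, 2022.

F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3), 2007.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5, 2004.

H. Markowitz. Portfolio selection. *The Journal of Finance*, 7(1), 1952.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5), 1998.

D. Tang, R. Jain, A. Nayyar, and P. Nuzzo. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090, 2024.

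V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.
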